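\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sP}{\mathsf P}
\newcommand{\sK}{\mathsf K}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{With Steps of Order $1/n$, Stochastic Proximal Subgradient Descent Can Follow Any Bounded Slow Curve in a Hyperplane}
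\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schechtman proved that bounded runs of the stochastic proximal subgradient descent slow down when the objective is path differentiable and satisfies a Sard-type condition. We prove a converse. Take steps $\gamma_0/(n+1)$, standard Gaussian noise and an $\ell^1$ penalty on one coordinate. Given any bounded curve of vanishing speed in the hyperplane where the penalty is zero, we construct a $C^1$ loss for which the iterates asymptotically follow that curve, almost surely and from every initial point. We also find the largest order of the speed in this model, for steps $\gamma_n=\gamma_0(n+1)^{-\alpha}$ with $0<\alpha\le1$. Consider the losses whose gradient vanishes on the hyperplane and has modulus of continuity $\omega$, where $\omega$ is regularly varying of index less than $1/2$ and at most half the weight of the penalty. The iterates converge almost surely for all these losses if and only if $\sum\gamma_n\omega(\gamma_n)^2<\infty$. When the series diverges, their largest long-run speed is of order $\omega(\gamma_n)^2$.
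\end{abstract}

\section{Introduction}

Fix a closed convex set $\cX\subset\R^d$ and locally Lipschitz functions $f,g$ on $\R^d$. The stochastic proximal subgradient descent (SPGD) seeks a minimizer of $f+g$ on $\cX$ through the recursion
\begin{equation}\label{eq:spgd}
x_{n+1}\in\prox^{\gamma_n}_{g,\cX}(x_n-\gamma_nv_n+\gamma_n\eta_{n+1}),\qquad v_n\in\partial f(x_n).
\end{equation}
Here $\partial f$ is the Clarke subdifferential, $(\eta_n)$ is a centered noise, and $\prox^{\gamma}_{g,\cX}(x)$ is the set of minimizers of $g+\norm{\cdot-x}^2/(2\gamma)$ on $\cX$. Put $\tau_n=\sum_{i<n}\gamma_i$, and let $\mathsf X$ be the piecewise affine curve with $\mathsf X(\tau_n)=x_n$.

Suppose that $f$ and $g$ are path differentiable, meaning that they obey the chain rule along absolutely continuous curves. Suppose also that the set of critical values has empty interior and that the iterates are bounded. Under the usual conditions on the steps and the noise, all accumulation points are then critical \cite{ddkl,mmm}. Extending a deterministic result of Bolte, Pauwels and R\'ios-Zertuche \cite{bpr}, Schechtman \cite[Prop.~4 and Lemma~4]{sch} showed that $\mathsf X$ is almost surely \emph{slow}, by which we mean that
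\begin{equation}\label{eq:slow}
\sup_{0\le h\le1}\norm{\mathsf X(t+h)-\mathsf X(t)}\xrightarrow[t\to\infty]{}0 .
\end{equation}
As a consequence, the travel time between two accumulation points tends to infinity, and suitable local averages of the drift tend to zero \cite[Th.~6 and~8]{sch}. These statements come without rates. We ask whether anything stronger than \eqref{eq:slow} holds, at least for a noise as regular as a standard Gaussian one.

There are reasons to hope so. For functions definable in a polynomially bounded o-minimal structure, bounded deterministic subgradient sequences with decreasing steps of order $1/n$ converge \cite{ls}, see also \cite{cs}. For smooth losses, the drift induced by the noise along a manifold of minimizers is only of order $\gamma^2$ per step \cite{lwa}, and the nonconvergent stochastic example of Kong \cite{kong} has $\sum\gamma_n^2=\infty$. The example closest to ours is due to R\'ios-Zertuche \cite[Section~2]{rz}. He perturbs a sharp circular valley so that one subgradient sequence, with steps of order $1/n$, turns around it forever. That example is deterministic, and the perturbation is confined to exponentially small balls around a sequence of iterates chosen in advance.

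We work with a $C^1$ loss $f$, a penalty $g$ equal to $\lambda$ times the absolute value of the last coordinate, standard Gaussian noise and $\gamma_n=\gamma_0(n+1)^{-\alpha}$. The gradient of $f$ will vanish on the hyperplane $\cZ=\{g=0\}$ and have norm at most $\lambda/2$. Then $\cZ$ is a set of sharp minimizers, there is no other critical point, and the noiseless algorithm stops after finitely many steps. We obtain three results.

First, for $\alpha=1$, every bounded slow curve in $\cZ$ is followed by the SPGD for a suitable $f$, almost surely and from every initial point. For such curves, \eqref{eq:slow} is therefore the only constraint. Second, let $0<\alpha\le1$ and let $\nabla f$ have a modulus of continuity $\omega$ that is regularly varying of index less than $1/2$. The gradients seen by the algorithm are then of size up to about $\omega(\gamma_n)$, but its long-run speed is at most of order $\omega(\gamma_n)^2$. Third, if $\sum\gamma_n\omega(\gamma_n)^2=\infty$, this order is attained, along any prescribed smooth vector field that is bounded together with its first two derivatives. In dimension at least three this gives sharp rates for \cite[Th.~6 and~8]{sch} in our model, and it shows that no rate exists under the assumptions of \cite{sch} alone.

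The construction uses the known fact that noise keeps pushing the SPGD off the active manifold \cite{pls}. We place two ripples, a quarter of a period apart, at every distance from $\cZ$. They turn these excursions into motion along $\cZ$. The principle is that of Brownian ratchets and adiabatic pumps \cite{rei,par}. Here the irreversibility that drives the motion comes from the discrete proximal step. The upper bound on the speed uses a discrete form of an estimate of Davie \cite{davie}.

\medskip
\noindent\textbf{Paper organisation.} Section~\ref{sec:prelim} describes the model and an auxiliary Markov chain. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Points of $\R^d$ are written $x=(u,y)$, with $u=(u^1,\dots,u^{d-1})\in\R^{d-1}$ and $y\in\R$. Accordingly, $x_n=(u_n,y_n)$, $\eta_n=(\xi_n,\zeta_n)$ and $\cZ=\{y=0\}$. We write $\E_n$ for the conditional expectation given $\eta_1,\dots,\eta_n$, $\norm{\cdot}_q$ for the $L^q$ norm, and $\varphi$ for the standard normal density on $\R$. The letters $c,C$ denote positive deterministic constants whose values may vary. They never depend on $n$ or $x_0$.

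\subsection{The model}

\begin{assumption}\label{hyp:model}\leavevmode
\begin{enumerate}[i)]
\item We have $d\ge2$, $\cX=\R^d$ and $g(u,y)=\lambda|y|$, with $\lambda>0$.
\item The $\eta_n$ are independent standard Gaussian vectors, and $x_0$ is deterministic.
\item We have $\gamma_n=\gamma_0(n+1)^{-\alpha}$, with $\gamma_0>0$ and $0<\alpha\le1$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{hyp:mod}
The function $\omega:(0,\infty)\to(0,\lambda/2]$ is nondecreasing and tends to $0$ at $0$. There is $\nu\in[0,1/2)$ such that, for every $s>0$, $\omega(sr)/\omega(r)\to s^\nu$ as $r\to0$.
\end{assumption}

\begin{definition}
The class $\cC_\omega$ consists of the functions $f\in C^1(\R^d)$ such that $f$ and $\nabla f$ vanish on $\cZ$, and $\norm{\nabla f(x)-\nabla f(x')}\le\omega(\norm{x-x'})$ for $x\ne x'$.
\end{definition}

Set $\omega(0)=0$. For $f\in\cC_\omega$ we have $\norm{\nabla f(u,y)}\le\omega(|y|)$ and $|f(u,y)|\le|y|\omega(|y|)$. Hence $f+g\ge\lambda|y|/2$, the gradient of $f+g$ has norm at least $\lambda/2$ outside $\cZ$, and the only critical value is $0$. Convex functions and $C^1$ functions are path differentiable, so all the assumptions of \cite{sch} hold as soon as the iterates are almost surely bounded. With the soft threshold $\mathsf s(t)=\sign(t)(|t|-\lambda)_+$, Eq.~\eqref{eq:spgd} reads
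\begin{equation}\label{eq:iter}
u_{n+1}=u_n-\gamma_n\nabla_uf(x_n)+\gamma_n\xi_{n+1},\qquad
y_{n+1}=\gamma_n\,\mathsf s\big(y_n/\gamma_n-\partial_yf(x_n)+\zeta_{n+1}\big).
\end{equation}

\subsection{Moduli and the slow clock}
We put
\[
a_n=\omega(\gamma_n),\qquad\theta_n=\sum_{i<n}\gamma_ia_i^2,\qquad\theta_\infty=\lim_n\theta_n,\qquad Y_n=\frac{y_n}{\gamma_n},\qquad W_n=1+|Y_n| .
\]
By monotonicity, the convergence in Assumption~\ref{hyp:mod} is locally uniform in $s$. Fix $0<\delta<1-2\nu$. Iterating the assumption with $s=2$ gives $a_n=n^{-\alpha\nu+o(1)}$ and
\begin{equation}\label{eq:potter}
\omega(sr)^2\le Cs^{1-\delta}\omega(r)^2\qquad(s\ge1,\ r>0).
\end{equation}
In particular,
\begin{equation}\label{eq:basic}
\gamma_n^{1-\delta}\le Ca_n^2,\qquad\omega(|y_n|)^2\le Ca_n^2W_n .
\end{equation}

\begin{definition}
A sequence $(e_n)$ is \emph{negligible} if $\sup\{\norm{e_l-e_n}:l\ge n,\ \theta_l-\theta_n\le1\}\to0$ as $n\to\infty$.
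\end{definition}

Cutting a long interval into pieces, we see that a negligible sequence satisfies
\begin{equation}\label{eq:negl}
\limsup_{n\to\infty}\ \sup_{l\ge n}\big(\norm{e_l-e_n}-\varepsilon(\theta_l-\theta_n)\big)\le0\qquad\text{for every }\varepsilon>0.
\end{equation}
The sequence $\sum_{i<n}\gamma_i\eta_{i+1}$ is almost surely negligible. Indeed, $\gamma_i^2\le C\gamma_n^\delta\gamma_ia_i^2$ for $i\ge n$. By Doob's inequality, the supremum in the definition has $L^q$ norm at most $C_q\gamma_n^{\delta/2}$, and the Borel--Cantelli lemma applies for $q$ large.

Moduli with $\nu=0$ can decay as slowly as we wish.

\begin{lemma}\label{lm:mod}
Let $e(r)\ge0$ tend to $0$ as $r\to0$. There is $\omega$ satisfying Assumption~\ref{hyp:mod}, with $\nu=0$, such that $e(r)=o(\omega(r)^2)$ and $\theta_\infty=\infty$.
\end{lemma}
\begin{proof}
Let $\bar e(t)=(1+t)^{-1}+\min\{1,\sup_{r\le\exp(-t)}e(r)\}$ and $\ell(t)=t^{-1}\int_0^t\bar e$. Then $\ell\ge\bar e$, $\ell$ decreases to $0$, and $t\ell(t)$ increases. Thus $\ell(t+s)/\ell(t)\to1$ as $t\to\infty$. Take $\omega(r)=\min\{\lambda/2,\ell(\log(1/r))^{1/4}\}$ for $r<1$, and $\omega(r)=\lambda/2$ otherwise. Finally, $\gamma_na_n^2\ge c/(n\log n)$ for large $n$.
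\end{proof}

\subsection{The soft-thresholded random walk}\label{sec:chain}
Let $\sQ$ be the Markov kernel on $\R$ given by $\sQ\chi(y)=\E\chi(\mathsf s(y+\zeta_1))$. Outside $0$, the law $\sQ(y,\cdot)$ has a density bounded by $1$. The mass $\sQ(y,\{0\})$ is bounded below on compact sets, and
\[
\sQ(e^{\lambda|\cdot|})(y)\le e^{-\lambda^2/2}e^{\lambda|y|}+2 .
\]
By the geometric ergodic theorem \cite[Th.~15.0.1]{mt}, there is a unique invariant law $\pi$, it integrates $e^{\lambda|y|}$, and $\norm{\sQ^k(y,\cdot)-\pi}_{\rm TV}\le Ce^{\lambda|y|-ck}$. Since total variation is bounded, this implies
\begin{equation}\label{eq:erg}
\norm{\sQ^k(y,\cdot)-\pi}_{\rm TV}\le Ce^{\lambda|y|/2-ck},\qquad
\sum_{k\ge0}\norm{\sQ^k(y,\cdot)-\pi}_{\rm TV}\le C(1+|y|).
\end{equation}
The law $\pi$ is symmetric. On $(0,\infty)$ it has the density $p(y)=\int\varphi(y+\lambda-y')\pi(dy')$, which is positive and continuous on $[0,\infty)$ and satisfies $p(y)\le Ce^{-\lambda y}$.

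If $\chi$ is smooth and even with bounded derivative, so is $\sQ\chi$, and $\norm{(\sQ\chi)'}_\infty\le\norm{\chi'}_\infty$. Differentiating under the expectation and iterating gives, for $y\ge0$ and $k\ge1$,
\begin{equation}\label{eq:der}
(\sQ^k\chi)'(y)=\int_0^\infty q_k(y,y')\chi'(y')\,dy',\qquad
q_1(y,y')=\varphi(y'+\lambda-y)-\varphi(y'+\lambda+y),
\end{equation}
where $q_k$ is the $k$-th iterate of the kernel $q_1$ on $[0,\infty)$. Since $0\le q_1(y,y')\le\varphi(y'+\lambda-y)$,
\[
0\le q_k(y,y')\le e^{-(y'-y+k\lambda)^2/(2k)}\le e^{\lambda(y-y')/2-3\lambda^2k/8}.
\]
Therefore
\begin{equation}\label{eq:pq}
0\le p(y)q_k(y,y')\le Ce^{-c(y+y'+k)},
\end{equation}
and $G=\sum_{k\ge1}q_k$ is continuous on $[0,\infty)^2$. The formula for $q_1$ shows that
\begin{equation}\label{eq:asym}
G(0,y)=0<G(y,0)\qquad\text{for every }y>0 .
\end{equation}
This asymmetry is what produces the motion along $\cZ$.

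\section{Main results}\label{sec:main}

Our first theorem is the converse of \eqref{eq:slow}.

\begin{theorem}[Slow curves]\label{th:curve}
Let Assumption~\ref{hyp:model} hold with $\alpha=1$. Let $\mathsf c:\R_+\to\R^{d-1}$ be bounded, continuous and slow. There are $\omega$ satisfying Assumption~\ref{hyp:mod} and $f\in\cC_\omega$, of class $C^\infty$ outside $\cZ$, such that for every $x_0$, almost surely,
\[
x_n-(\mathsf c(\tau_n),0)\xrightarrow[n\to\infty]{}0 .
\]
\end{theorem}

Here the series $\sum\gamma_n\eta_{n+1}$ converges, so the motion is carried by the gradients of $f$, even though they vanish on $\cZ$. The next two theorems identify $\theta_n$ as the clock of this motion.

\begin{theorem}[Speed limit]\label{th:limit}
Let Assumptions~\ref{hyp:model} and~\ref{hyp:mod} hold. There is a constant $C_*$ such that, for every $f\in\cC_\omega$ and every $x_0$, almost surely $y_n\to0$ and
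\[
\limsup_{n\to\infty}\ \sup_{l\ge n}\big(\norm{x_l-x_n}-C_*(\theta_l-\theta_n)\big)\le0 .
\]
\end{theorem}

Call $F:\R^{d-1}\times(0,\infty)\to\R^{d-1}$ \emph{admissible} if the fields $F(\cdot,r)$ are $C^\infty$, are bounded together with their first two derivatives uniformly in $r$, and if, for every $L>1$,
\[
\sup_{u}\ \sup_{1/L\le s\le L}\norm{F(u,sr)-F(u,r)}\xrightarrow[r\to0]{}0 .
\]
No gradient structure is required of $F$.

\begin{theorem}[Prescribed drift]\label{th:drift}
Let Assumptions~\ref{hyp:model} and~\ref{hyp:mod} hold with $\theta_\infty=\infty$, and let $F$ be admissible. There are $f\in\cC_\omega$, of class $C^\infty$ outside $\cZ$, and deterministic numbers $\mu_n\in[c,C]$ such that, for every $x_0$, the sequence
\[
u_n-\sum_{i<n}\mu_i\,\gamma_i\,\omega(\gamma_i)^2\,F(u_i,\gamma_i)
\]
is almost surely negligible.
\end{theorem}

We now turn to the quantities studied in \cite{sch}. A \emph{transit} is a pair of sequences $n_k\le l_k$ tending to infinity such that $(x_{n_k})$ and $(x_{l_k})$ converge to distinct points. Let $U,V$ be bounded open sets with $\overline U\subset V$. Let $A$ be the union of those maximal intervals of indices on which $x_i\in V$ that contain an index with $x_i\in U$. Write $x_{i+1}=x_i-\gamma_i(v_i+v_i^g)+\gamma_i\eta_{i+1}$, with $v_i^g\in\partial g(x_{i+1})$, and put
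\[
D_n=\sum_{i<n,\ i\in A}\gamma_i(v_i+v_i^g).
\]
Oscillation compensation \cite[Th.~8]{sch} is the statement that $D_n/\sum_{i<n,\,i\in A}\gamma_i\to0$ when $U$ contains an accumulation point.

\begin{corollary}[Sharp rates]\label{cor}
Let Assumptions~\ref{hyp:model} and~\ref{hyp:mod} hold. In each statement below, the conclusion holds for every $x_0$, almost surely.
\begin{enumerate}[i)]
\item If $\theta_\infty<\infty$, then for every $f\in\cC_\omega$ the sequence $(x_n)$ converges. If $\theta_\infty=\infty$, there is $f\in\cC_\omega$ for which it is bounded and does not converge.
\item For every $f\in\cC_\omega$, every transit satisfies $\liminf_k(\theta_{l_k}-\theta_{n_k})>0$, and for all $U,V$,
\[
\norm{D_n}=O\Big(1+\sum_{i<n,\ i\in A}\gamma_i\,\omega(\gamma_i)^2\Big).
\]
\item If $d\ge3$ and $\theta_\infty=\infty$, there are $f\in\cC_\omega$ and balls $U,V$ for which $(x_n)$ is bounded, some transit satisfies $\sup_k(\theta_{l_k}-\theta_{n_k})<\infty$, and $\limsup_n\norm{D_n}/\theta_n>0$.
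\end{enumerate}
\end{corollary}

For the H\"older modulus $\omega(r)=\min\{r^\nu,\lambda/2\}$ with $0<\nu<1/2$, convergence is thus guaranteed exactly when $\alpha>1/(1+2\nu)$. For $\alpha=1$, it is guaranteed exactly under the square Dini condition $\int_0^1\omega(r)^2\,dr/r<\infty$.

To return to the time $\tau_n$, note that $a_l^2(\tau_l-\tau_n)\le\theta_l-\theta_n\le a_n^2(\tau_l-\tau_n)$. Every transit therefore lasts at least a multiple of $\omega(\gamma_{n_k})^{-2}$. In iii), some transit lasts at most a multiple of $\omega(\gamma_{l_k})^{-2}$, and the compensation ratio is not $o(\omega(\gamma_n)^2)$. Now let $d\ge3$, $\alpha\in(0,1]$, and let $T_n\to\infty$ arbitrarily slowly. Lemma~\ref{lm:mod} and iii) give a problem satisfying the assumptions of \cite{sch} in which some transit has $\tau_{l_k}-\tau_{n_k}=o(T_{l_k})$, and the compensation ratio is not $O(1/T_n)$.

We close with two remarks on scope. The upper bounds above are proved for the model of Section~\ref{sec:prelim}, and not for general path differentiable problems. For $\alpha<1$ we realize every admissible field, but we do not claim that every slow curve can be followed.

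\section{Proofs}\label{sec:proofs}

\subsection{Reduction to blocks}
In this subsection and the next one, $f$ is any element of $\cC_\omega$, and constants do not depend on $f$. We first show that the iterates stay at distance about $\gamma_n$ from $\cZ$.

\begin{lemma}\label{lm:y}
For $1\le n\le i\le2n$ there are random variables $R_{n,i}\ge0$ such that
\begin{equation}\label{eq:y}
|Y_i|\le2\big(|Y_n|-\lambda(i-n)/8\big)_++R_{n,i},\qquad\E_ne^{\lambda R_{n,i}/8}\le C .
\end{equation}
In particular, $\E_nW_i^q\le C_qW_n^q$ for $q\ge1$. Moreover, $W_n=O(\log n)$ almost surely.
\end{lemma}
\begin{proof}
Let $\tilde\zeta_{l+1}=\zeta_{l+1}$ if $y_l\ge0$, and $\tilde\zeta_{l+1}=-\zeta_{l+1}$ otherwise. This variable is standard Gaussian and independent of the past. Since $|\partial_yf|\le\lambda/2$, Eq.~\eqref{eq:iter} gives
\[
|y_{l+1}|\le\max\big\{|y_l|+\gamma_l(\tilde\zeta_{l+1}-\lambda/2),\ \gamma_l|\zeta_{l+1}|\big\}.
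\]
Put $\Sigma_k=\sum_{k\le l<i}(\gamma_l/\gamma_n)(\tilde\zeta_{l+1}-\lambda/4)$, and note that $\gamma_l/\gamma_n\in[1/2,1]$ for $n\le l\le2n$. Iterating, we obtain the first inequality in \eqref{eq:y} with
\[
R_{n,i}=2\max_{n\le k\le i}\big(|\zeta_k|\1_{k>n}+\Sigma_k\big).
\]
The variable $\Sigma_k$ is independent of $\zeta_k$, and $\E_ne^{\lambda\Sigma_k/4}\le e^{-\lambda^2(i-k)/64}$. Summing over $k$ gives the second inequality.

By the Borel--Cantelli lemma, $\max_{2^j\le i\le2^{j+1}}R_{2^j,i}=O(j)$ almost surely. So $z_j=2^{-j}|Y_{2^j}|$ satisfies $z_{j+1}\le(z_j-\lambda/8)_++o(1)$, and eventually $z_j\le\lambda/8$. Then \eqref{eq:y} gives first $|Y_{2^{j+1}}|=O(j)$, and next $|Y_i|=O(\log i)$.
\end{proof}

The next lemma passes from conditional expectations over blocks to almost sure bounds.

\begin{lemma}\label{lm:avg}
Let $N_n=\lfloor c_1a_n^{-\beta}\rfloor$, with $0<c_1\le1$ and $0<\beta\le2$. Let $(\Delta_i)$ be an adapted sequence with $\norm{\Delta_i}\le Ca_iW_i$, and let $K>0$. Suppose that, for all large $n$, on the event $\{W_n\le1/a_n\}$,
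\begin{equation}\label{eq:block}
\Big\lVert\E_n\sum_{n\le i<n+N_n}\gamma_i\Delta_i\Big\rVert\le K\gamma_na_n^2N_nW_n^5 .
\end{equation}
Then, with a constant $C'$ that depends neither on $K$ nor on $(\Delta_i)$, almost surely,
\[
\limsup_{n\to\infty}\ \sup_{l\ge n}\Big(\Big\lVert\sum_{n\le i<l}\gamma_i\Delta_i\Big\rVert-C'K(\theta_l-\theta_n)\Big)\le0 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $N_n\le Cn^{1-\delta}$. When $W_n>1/a_n$, Lemma~\ref{lm:y} bounds the left side of \eqref{eq:block} by $C\gamma_na_nN_nW_n\le C\gamma_na_n^3N_nW_n^3$. So, for large $n$, \eqref{eq:block} holds without restriction on $W_n$.

Starting from a large index, cut the integers into consecutive blocks $[n,n+N_n)$. Gather the blocks into consecutive groups $[n_b,n_{b+1})$, the $b$-th of which consists of $\lceil\log^{13}n_b\rceil$ blocks. Then $n_{b+1}/n_b\to1$, so each of $\gamma_i,a_i,N_i$ is constant on a group up to a factor $1+o(1)$. Put
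\[
\vartheta_b=\theta_{n_{b+1}}-\theta_{n_b}\le C\gamma_{n_b}\log^{13}n_b .
\]
Let $T_b$ and $T_b^*$ be the sums of $\gamma_i\Delta_i$ and of $\gamma_i\norm{\Delta_i}$ over the $b$-th group, both multiplied by the indicator of $\{W_{n_b}\le\log^2n_b\}$. Almost surely, this indicator is eventually equal to $1$.

On that event, \eqref{eq:y} gives $\E_{n_b}W_i^5\le C\log^{10}n_b$ throughout the group, and $\E_{n_b}W_i^5\le C$ once $i-n_b\ge\log^3n_b$. Summing \eqref{eq:block} over the blocks of the group, we get
\begin{equation}\label{eq:group}
\norm{\E_{n_b}T_b}\le CK\vartheta_b,
\end{equation}
with $C$ independent of $K$ and $(\Delta_i)$. Lemma~\ref{lm:y} and \eqref{eq:basic} also give, for $q\ge2$,
\[
\norm{T_b^*}_q^2\le C_q\,\vartheta_b^2\,a_{n_b}^{-2}\log^4n_b\le C_q\gamma_{n_b}^{\delta/2}\vartheta_b .
\]
Consider the partial sums of the martingale differences $T_b-\E_{n_b}T_b$, starting at $b_0$, over groups of total $\theta$-length at most $2$. By the inequalities of Burkholder and Minkowski, their maximum has $L^q$ norm at most $C_q\gamma_{n_{b_0}}^{\delta/4}$. For $q$ large, the Borel--Cantelli lemma shows that this maximum tends to $0$ almost surely, and so does $T_b^*$. The latter controls sums over incomplete groups. Thus $\sum_{i<n}\gamma_i\Delta_i$ differs from $\sum_{b:\,n_{b+1}\le n}\E_{n_b}T_b$ by a negligible sequence. We conclude by \eqref{eq:group}, $\vartheta_b\to0$, and \eqref{eq:negl} with $\varepsilon=K$.
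\end{proof}

\subsection{Proof of Th.~\ref{th:limit}}\label{sec:limit}
Fix a large $n$ and condition on $x_n$. Write $\gamma=\gamma_n$, $a=a_n$, $W=W_n$, and let $1\le N\le a^{-2}$. Under the probability $\bP^0$, let $(x_i)_{i\ge n}$ follow \eqref{eq:iter} from $x_n$ with $f$ replaced by $0$. Then $(u_i)$ is a Gaussian random walk independent of $(y_i)$, and Lemma~\ref{lm:y} still applies. From now on, $L^q$ norms refer to $\bP^0$.

The following is a discrete $L^2$ version of Davie's estimate \cite{davie}. The proof by forward and backward martingales follows \cite{lz,sha}.

\begin{lemma}\label{lm:davie}
Let $h\in C^1(\R^d)$ satisfy $|h(u,y)|/\gamma+\norm{\nabla h(u,y)}\le B(y)$ for all $u,y$. Then
\[
\Big\lVert\sum_{n<i<n+N}\gamma_i\nabla_uh(x_i)\Big\rVert_2\le C\gamma\sqrt N\max_{n<i<n+N}\norm{B(y_i)}_2 .
\]
\end{lemma}
\begin{proof}
Put $\sigma_i^2=\sum_{n\le l<i}\gamma_l^2$ and write
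\[
\nabla_uh(x_i)=\Big[\nabla_uh(x_i)-h(x_i)\frac{\xi_i}{\gamma_{i-1}}\Big]
+h(x_i)\Big[\frac{\xi_i}{\gamma_{i-1}}-\frac{u_i-u_n}{\sigma_i^2}\Big]
+h(x_i)\frac{u_i-u_n}{\sigma_i^2}.
\]
Condition on the whole sequence $(y_i)$. By Gaussian integration by parts, the first terms are martingale differences. The second terms are martingale differences in reversed time, because $\E^0[\gamma_{i-1}\xi_i\mid u_i,u_{i+1},\dots]=\gamma_{i-1}^2(u_i-u_n)/\sigma_i^2$. Each of these two families is thus orthogonal in $L^2$, with norms at most $C\norm{B(y_i)}_2$. The third term has norm at most $C\norm{B(y_i)}_2/\sqrt{i-n}$. Multiply by $\gamma_i$ and sum.
\end{proof}

With sums over $n\le i<n+N$, define
\[
S=\sum\gamma_i\nabla_uf(x_i),\quad M=\sum\langle\nabla f(x_i),\eta_{i+1}\rangle,\quad
\Gamma=\sum\norm{\nabla f(x_i)}^2,\quad\cE=e^{-M-\Gamma/2}.
\]
Under $\cE\cdot\bP^0$, the vectors $\eta_{i+1}+\nabla f(x_i)$, $n\le i<n+N$, are independent and standard Gaussian. So on this block $(x_i)$ has the law of the true iterates, and
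\begin{equation}\label{eq:cm}
\E_nS=\E^0[S\cE].
\end{equation}

\begin{lemma}\label{lm:cm}
There is $c_0\in(0,1]$ such that, if $a^2N\le c_0$ and $W\le1/a$, then
\[
\norm S_2\le C\gamma a\sqrt N\,W^2,\quad\norm M_2\le Ca\sqrt N\,W,\quad
\norm\cE_4\le C,\quad\norm{\cE-1+M}_2\le Ca^2NW^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows from Lemmas~\ref{lm:y} and~\ref{lm:davie} with $B(y)=Ca(1+|y|/\gamma)^{3/2}$, the term $i=n$ being at most $C\gamma aW$. By \eqref{eq:basic}, $\Gamma\le Ca^2\sum W_i$. Hence $\norm\Gamma_8\le Ca^2NW$ and, by Burkholder's inequality, $\norm M_8^2\le Ca^2NW$.

By \eqref{eq:y}, $\Gamma\le Ca^2(N+W^2+\sum_iR_{n,i})$. Jensen's inequality, applied to the average of the $R_{n,i}$, gives $\E^0e^{28\Gamma}\le C$ if $c_0$ is small enough. Since $\E^0e^{-8M-32\Gamma}=1$, the Cauchy--Schwarz inequality yields $\E^0\cE^4\le C$. The last bound follows from H\"older's inequality and
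\[
|\cE-1+M|\le\Gamma/2+(M+\Gamma/2)^2(1+\cE).\qedhere
\]
\end{proof}

Take $N=\lfloor c_0a^{-2}\rfloor$. When $W\le1/a$, Eq.~\eqref{eq:cm} and Lemma~\ref{lm:cm} give
\[
\norm{\E_nS}\le C\gamma a\sqrt N\,W^2\le C\gamma a^2NW^2 .
\]
So Lemma~\ref{lm:avg} applies to $\Delta_i=\nabla_uf(x_i)$, with $K$ independent of $f$. The sequence $\sum_{i<n}\gamma_i\xi_{i+1}$ is negligible, and $y_n=O(\gamma_n\log n)\to0$ by Lemma~\ref{lm:y}. Th.~\ref{th:limit} now follows from \eqref{eq:iter}.

\subsection{Proof of Th.~\ref{th:drift}}

Let $\chi_1,\chi_2$ be even $C^\infty$ functions with compact support in $\R\setminus\{0\}$, and let $0<\kappa\le1$. For $r>0$ put $\chi_{1,r}(y)=r\chi_1(y/r)$, $\chi_{2,r}(y)=r\chi_2(y/r)$, and
\begin{align*}
I_k(r)&=\int\big[\chi_{1,r}'\,(\sQ^k\chi_{2,r})'-\chi_{2,r}'\,(\sQ^k\chi_{1,r})'\big]\,d\pi,\\
\tilde I_k(r)&=\int\big[\chi_{1,r}\,\sQ^k\chi_{2,r}-\chi_{2,r}\,\sQ^k\chi_{1,r}\big]\,d\pi,\\
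J(r)&=\frac\kappa{2r}\sum_{k\ge1}e^{-k\kappa^2/(2r^2)}\Big(I_k(r)+\frac{\kappa^2}{r^2}\tilde I_k(r)\Big).
\end{align*}
We will see that $J(r)$ is the mean drift caused by a pair of ripples whose size is $r$ times the stepsize. Ripples of all sizes act at once, so we need their contributions not to cancel.

\begin{lemma}\label{lm:pump}
We have $|J(r)|\le Cre^{-cr}$. One can choose $\chi_1,\chi_2,\kappa$ and $\Lambda>1$ so that
\[
\mu(\gamma)=\sum_{j\in\mathbb Z}(\Lambda^{-j}/\gamma)^{2\nu}J(\Lambda^{-j}/\gamma)
\]
is a positive, continuous and periodic function of $\log\gamma$.
\end{lemma}
\begin{proof}
By symmetry and \eqref{eq:der},
\[
I_k(r)=2r^2\int_0^\infty\!\!\int_0^\infty\chi_1'(s)\chi_2'(s')\big[p(rs)q_k(rs,rs')-p(rs')q_k(rs',rs)\big]\,ds\,ds' .
\]
So $|I_k(r)|\le Cr^2e^{-c(r+k)}$ by \eqref{eq:pq}. Next, $|\sQ\chi_{2,r}|\le\int_\R|\chi_{2,r}|\le Cr^2$, and \eqref{eq:erg} gives
\[
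\Big|\sQ^k\chi_{2,r}(y)-\int\chi_{2,r}\,d\pi\Big|\le Cr^2e^{\lambda|y|/2-ck}\qquad(k\ge1).
\]
The same holds for $\chi_{1,r}$. The products of the means cancel in $\tilde I_k$. Since $p(y)\le Ce^{-\lambda y}$, we obtain $|\tilde I_k(r)|\le Cr^4e^{-c(r+k)}$. Thus $J$ is continuous and $|J(r)|\le C\kappa re^{-cr}$, with constants independent of $\kappa$. By dominated convergence,
\begin{equation}\label{eq:mellin}
\lim_{\kappa\to0}\frac1\kappa\int_0^\infty r^{2\nu}J(r)\frac{dr}r
=\int_0^\infty\!\!\int_0^\infty\chi_1'(s)\chi_2'(s')\,\sK(s,s')\,ds\,ds',
\end{equation}
where
\[
\sK(s,s')=\int_0^\infty r^{2\nu}\big[p(rs)G(rs,rs')-p(rs')G(rs',rs)\big]\,dr .
\]
By \eqref{eq:pq}, $\sK$ is continuous on $[0,\infty)^2\setminus\{(0,0)\}$ and tends to $0$ as $s+s'\to\infty$. By \eqref{eq:asym}, $\sK(1,0)>0$.

Suppose that the right side of \eqref{eq:mellin} vanishes for all $\chi_1,\chi_2$. On $(0,\infty)$, the derivatives $\chi_1',\chi_2'$ are arbitrary test functions of integral zero. Hence
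\[
\sK(s,s')-\sK(t,s')-\sK(s,t')+\sK(t,t')=0\qquad\text{for all }s,s',t,t'>0 .
\]
Letting $t,t'\to\infty$ gives $\sK=0$, a contradiction. Changing the sign of $\chi_2$ if needed, and taking $\kappa$ small, we therefore have $\int_0^\infty r^{2\nu}J(r)\,dr/r>0$.

Finally, $\mu(\gamma)\log\Lambda$ is a Riemann sum for this integral in the variable $\log r$. By the continuity of $J$ and the bound on $|J|$, it is continuous in $\gamma$ and converges to the integral as $\Lambda\downarrow1$, uniformly in $\gamma$. Clearly $\mu(\Lambda\gamma)=\mu(\gamma)$.
\end{proof}

Fix these choices, put $\rho_j=\Lambda^{-j}$, and define
\begin{equation}\label{eq:f}
f(u,y)=\varepsilon_0\sum_{j\ge0}\rho_j\,\omega(\rho_j)\sum_{m=1}^{d-1}
\Big[\chi_1\Big(\frac y{\rho_j}\Big)\cos\frac{\kappa u^m}{\rho_j}
+F^m(u,\rho_j)\,\chi_2\Big(\frac y{\rho_j}\Big)\sin\frac{\kappa u^m}{\rho_j}\Big].
\end{equation}
Near a point with $y\ne0$, only a bounded number of terms are nonzero, and they have $c|y|\le\rho_j\le C|y|$. So $f$ is $C^\infty$ outside $\cZ$ and, by \eqref{eq:potter},
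\begin{equation}\label{eq:fb}
|f|\le C\varepsilon_0|y|\omega(|y|),\qquad\norm{\nabla f}\le C\varepsilon_0\omega(|y|),\qquad
\norm{\nabla^2f}\le C\varepsilon_0\omega(|y|)/|y| .
\end{equation}
The same bounds hold for every subsum of \eqref{eq:f}. In particular, $f$ is $C^1$ and vanishes on $\cZ$ together with its gradient. To bound $\norm{\nabla f(x)-\nabla f(x')}$, use the third estimate if $\norm{x-x'}\le|y|/2$, and the second one otherwise. In both cases \eqref{eq:potter} gives the bound $C\varepsilon_0\omega(\norm{x-x'})$. We fix $\varepsilon_0>0$ so small that $f\in\cC_\omega$, and we set $\mu_n=\varepsilon_0^2\mu(\gamma_n)$.

We use the notation of Section~\ref{sec:limit}, now with $N=\lfloor a^{-3/2}\rfloor$. Since $\theta_\infty=\infty$, we have $\alpha(1+2\nu)\le1$, and hence $\alpha\nu<1/4$. Together with $\gamma\le Ca^2$, this gives
\begin{equation}\label{eq:N}
aN\to\infty,\qquad a^2N\to0,\qquad\gamma N\to0,\qquad\gamma\sqrt N/a\to0,\qquad N=O(n^{3/8}).
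\end{equation}

\begin{lemma}\label{lm:drift}
As $n\to\infty$, uniformly over the points $x_n$ with $W\le1/a$,
\[
\E_nS=-\gamma a^2N\big(\mu_nF(u_n,\gamma)+o(1)\,W^5\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cm} and Lemma~\ref{lm:cm},
\[
\E_nS=\E^0S-\E^0[SM]+O\big(\gamma(a^2N)^{3/2}W^4\big),
\]
and the last term is of the required size by \eqref{eq:N}.

\smallskip\noindent\emph{Step 1: the term $\E^0S$.} For fixed $y$, the function $\nabla_uf(\cdot,y)$ is a sum of boundedly many waves of wavelength at most $C|y|$. Their amplitudes are functions of $u$ whose size and Lipschitz constant are at most $C\omega(|y|)$. Freeze the amplitudes at $u_n$ and integrate over the Gaussian vector $u_i-u_n$. For $y_i\neq0$, this gives
\[
\norm{\E^0[\nabla_uf(x_i)\mid y_i]}\le C\omega(|y_i|)\big(e^{-c(i-n)/Y_i^2}+\gamma\sqrt N\big)
\le CaW_i^5\big((1+i-n)^{-2}+\gamma\sqrt N\big),
\]
while for $y_i=0$ the left side is zero. So $\norm{\E^0S}\le C\gamma a(1+\gamma N^{3/2})W^5=o(\gamma a^2N)W^5$, by \eqref{eq:N}.

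\smallskip\noindent\emph{Step 2: truncation.} Fix $L>1$ and put $r_j=\rho_j/\gamma$. Let $f_L$ be the part of \eqref{eq:f} with $1/L\le r_j\le L$, and define $S_L,M_L$ as $S,M$ with $f_L$ in place of $f$. The function $h=f-f_L$ satisfies \eqref{eq:fb}. It vanishes with its gradient unless $0<|y|/\gamma\le C/L$ or $|y|/\gamma\ge L/C$. We may therefore take for $B(y)$ the product of $Ca(1+|y|/\gamma)^{3/2}$ and the indicator of these two sets.

For $i>n$, the variable $y_i$ falls in the first set with probability at most $C/L$, because $y_i/\gamma$ has a bounded density outside $0$. The indicator of the second set is at most $CW_i/L$. Hence $\norm{B(y_i)}_2\le CaL^{-1/2}W^2$. Apply Lemma~\ref{lm:davie} to $S-S_L$ and orthogonality to $M-M_L$, bounding the term $i=n$ directly. We get
\[
\norm{S-S_L}_2/\gamma+\norm{M-M_L}_2\le Ca\sqrt N\,(L^{-1/2}+N^{-1/2})W^2 .
\]
By Lemma~\ref{lm:cm}, with $C$ independent of $L$,
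\begin{equation}\label{eq:trunc}
\norm{\E^0[SM]-\E^0[S_LM_L]}\le C\gamma a^2N(L^{-1/2}+N^{-1/2})W^4 .
\end{equation}

\smallskip\noindent\emph{Step 3: freezing the coefficients.} In $f_L$, replace $F(u,\rho_j)$ by $F(u_n,\rho_j)$, evaluate at $(u_n+\gamma u,\gamma y)$ and divide by $\gamma a$. The result is
\[
H(u,y)=\varepsilon_0\sum_{1/L\le r_j\le L}\frac{\omega(\rho_j)}a\sum_m
\big[\chi_{1,r_j}(y)\cos\phi_{jm}+F^m(u_n,\rho_j)\chi_{2,r_j}(y)\sin\phi_{jm}\big],
\]
where $\phi_{jm}=\kappa u^m/r_j+\kappa u_n^m/\rho_j$. Its first two derivatives are bounded by a constant $C_L$.

Let $(Z_k)$ be the Markov chain with $Z_0=(0,Y_n)$ that moves from $Z_k=(u,y)$ to $Z_{k+1}=(u+\xi_{n+k+1},\mathsf s(y+\zeta_{n+k+1}))$. Call $\sP$ its kernel. Soft thresholding is $1$-Lipschitz in both its argument and its threshold, and $\gamma_i/\gamma=1+O(N/n)$ on the block. So, for $k<N$, the $L^2$ distance between $Z_k$ and $(u_{n+k}-u_n,y_{n+k})/\gamma$ is at most $CN^2/n$. By \eqref{eq:N},
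\[
\norm{\nabla f_L(x_{n+k})/a-\nabla H(Z_k)}_2\le C_L\big(\gamma\sqrt N+N^2/n\big)=o(N^{-1/2}).
\]
Put $\hat S=\sum_{k<N}\nabla_uH(Z_k)$ and $\hat M=\sum_{k<N}\langle\nabla H(Z_k),\eta_{n+k+1}\rangle$. It follows that $\norm{S_L-\gamma a\hat S}_2=o(\gamma a\sqrt N)$ and $\norm{M_L-a\hat M}_2=o(a\sqrt N)$. Therefore, for fixed $L$,
\begin{equation}\label{eq:freeze}
\E^0[S_LM_L]=\gamma a^2\,\E^0[\hat S\hat M]+o(\gamma a^2N)W^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: the mean drift.} For a bounded measurable $\Phi$, differentiating the Gaussian density gives $\E^0[\eta_{n+k+1}\Phi(Z_{k+1})\mid Z_k]=\nabla\sP\Phi(Z_k)$. The $k$-th term of $\hat M$ is orthogonal to the terms of $\hat S$ of index at most $k$. Hence
\[
\E^0[\hat S\hat M]=\sum_{0\le k<k'<N}\E^0\Psi_{k'-k}(Z_k),\qquad
\Psi_t^m=\langle\nabla H,\nabla\sP^t\partial_{u^m}H\rangle .
\]
The kernel $\sP^t$ maps $\chi(y)\cos\phi_{jm}$ to $e^{-t\kappa^2/(2r_j^2)}\sQ^t\chi(y)\cos\phi_{jm}$, and likewise with the sine. Thus $\norm{\Psi_t}\le C_Le^{-c_Lt}$. Moreover, $\Psi=\sum_{t\ge1}\Psi_t$ is a trigonometric polynomial in $u$ with at most $C_L$ terms. Its coefficients are functions of $y$ bounded by $C_L$, and its nonzero frequencies have norm at least $c_L$. Let $\bar\Psi(y)$ be its constant term. The two components of $Z_k$ are independent, and the first is Gaussian with covariance $k\,\mathrm{Id}$. By \eqref{eq:erg}, we get
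\begin{equation}\label{eq:mean}
\E^0[\hat S\hat M]=N\int\bar\Psi\,d\pi+O(C_LW).
\end{equation}
Only products of two waves with the same indices $(j,m)$ contribute to $\bar\Psi$. For one wave $H=\chi_{1,r}\cos\phi+b\,\chi_{2,r}\sin\phi$ in the direction $u^m$, we have
\[
\sP^t\partial_{u^m}H=\frac\kappa re^{-t\kappa^2/(2r^2)}\big(b\,\sQ^t\chi_{2,r}\cos\phi-\sQ^t\chi_{1,r}\sin\phi\big).
\]
Take the scalar product of its gradient with $\nabla H$, average over $\phi$, integrate against $\pi$ and sum over $t$. The $y$-derivatives produce the terms $I_t$, the $u$-derivatives produce the terms $\tilde I_t$, and the result is $bJ(r)$. Consequently,
\[
\int\bar\Psi\,d\pi=\varepsilon_0^2\sum_{1/L\le r_j\le L}\frac{\omega(r_j\gamma)^2}{\omega(\gamma)^2}J(r_j)F(u_n,r_j\gamma)
=\mu_nF(u_n,\gamma)+o(1)+O(1/L).
\]
The last equality uses Assumption~\ref{hyp:mod}, the admissibility of $F$ and $|J(r)|\le Cre^{-cr}$. Combine it with \eqref{eq:trunc}--\eqref{eq:mean}, let $n\to\infty$, and then let $L\to\infty$.
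\end{proof}

Put $\Delta_i=\nabla_uf(x_i)+\mu_ia_i^2F(u_i,\gamma_i)$. On a block, each of $\gamma_i,a_i,\mu_i$ is constant up to a factor $1+o(1)$, and $\E_n\norm{u_i-u_n}\le C\gamma N\to0$. So Lemma~\ref{lm:drift} shows that the hypothesis of Lemma~\ref{lm:avg} holds for every $K>0$. Hence $\sum_{i<n}\gamma_i\Delta_i$ is almost surely negligible. The same is true of $\sum_{i<n}\gamma_i\xi_{i+1}$, and Th.~\ref{th:drift} follows from \eqref{eq:iter}.

\subsection{Proof of Th.~\ref{th:curve}}

We first restate Th.~\ref{th:drift} as in the ODE method \cite{ben}. Let $t_n=\sum_{i<n}\mu_i\gamma_ia_i^2$, a clock whose increments are comparable to those of $\theta_n$. Let $\mathsf u_n(\cdot)$ solve $\dot{\mathsf u}=F(\mathsf u,\gamma_i)$ on each interval $[t_i,t_{i+1})$, $i\ge n$, with $\mathsf u_n(t_n)=u_n$. The field $F$ is bounded and uniformly Lipschitz in $u$. So Th.~\ref{th:drift} and Gr\"onwall's lemma give, almost surely and for every $T>0$,
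\begin{equation}\label{eq:shadow}
\sup\{\norm{u_l-\mathsf u_n(t_l)}:l\ge n,\ t_l-t_n\le T\}\xrightarrow[n\to\infty]{}0 .
\end{equation}
We will use the field $F_*(u)=-u/\sqrt{1+\norm u^2}$. Along its flow the norm is nonincreasing, and in time $1/2$ it decreases by at least $c\min\{1,\norm u\}$.

Replacing $\mathsf c(t)$ by $\int_t^{t+1}\mathsf c$, which changes it by $o(1)$, we may assume that $\mathsf c$ is $C^1$ with $\mathsf c'\to0$. Put $\psi(r)=\mathsf c(\gamma_0\max\{0,\log(1/r)\})$. Then $r\psi'(r)\to0$ as $r\to0$. Since $\tau_n=\gamma_0\log(1/\gamma_n)+O(1)$, we have $\psi(\gamma_n)-\mathsf c(\tau_n)\to0$.

By Lemma~\ref{lm:mod}, choose $\omega$ with $r\norm{\psi'(r)}=o(\omega(r)^2)$ and $\theta_\infty=\infty$. Then
\[
\norm{\psi(\gamma_{n+1})-\psi(\gamma_n)}=o(a_n^2/n)=o(\gamma_na_n^2),
\]
so $(\psi(\gamma_n))$ is negligible. The field $F(u,r)=F_*(u-\psi(r))$ is admissible. Let $f$ be given by Th.~\ref{th:drift}. By \eqref{eq:shadow}, on windows of $t$-length at most $1$, the sequence $w_n=u_n-\psi(\gamma_n)$ follows the flow of $F_*$ up to an error $o(1)$. Over a window of length between $1/2$ and $1$, its norm thus decreases by at least $c\min\{1,\norm{w_n}\}-o(1)$, and inside the window it increases by at most $o(1)$. Hence $w_n\to0$. Since $y_n\to0$, the theorem follows.

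\subsection{Proof of Cor.~\ref{cor}}

If $\theta_\infty<\infty$, Th.~\ref{th:limit} shows that $(x_n)$ is a Cauchy sequence. The same theorem gives the claim on transits in ii). Next, $\gamma_i(v_i+v_i^g)=x_i-x_{i+1}+\gamma_i\eta_{i+1}$. By Th.~\ref{th:limit} and \eqref{eq:negl}, the sum of these terms over $[n,l)$ has norm at most $C(\theta_l-\theta_n)+1$ for $n$ large. During a finite maximal interval of $A$, the iterates travel from $U$ to the complement of $V$. So the $\theta$-lengths of the late finite intervals are bounded below, again by Th.~\ref{th:limit}. Summing over the intervals, of which at most one is incomplete, proves ii).

Assume from now on that $\theta_\infty=\infty$. Choose $s(r)\in[0,2]$ which, as $r$ decreases to $0$, has plateaus alternately at $0$ and at $2$. Between the $k$-th plateau and the next one, let it be affine in $\log r$ on an interval of length $k$. Make the $k$-th plateau so long that the indices $n$ for which $\gamma_n$ lies in it have total $\theta$-length at least $k$, and at least $k$ times that of all earlier indices. Let $F_0,F_1,F_2$ be smooth fields, bounded together with their first two derivatives, and let $F_s$, $s\in[0,2]$, be their piecewise affine interpolation. Then $F(u,r)=F_{s(r)}(u)$ is admissible, and we take $f$ from Th.~\ref{th:drift}. Let $\mathbf e$ be the first basis vector of $\R^{d-1}$, and set $F_0=F_*(\cdot-\mathbf e)$.

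For the second part of i), take $F_1=F_2=F_*$. Outside a large ball, all the fields $F_s$ decrease the norm at a rate bounded below, so $(u_n)$ is bounded by \eqref{eq:shadow}. As in the proof of Th.~\ref{th:curve}, at the ends of the plateaus it is alternately within $o(1)$ of $\mathbf e$ and of $0$.

For iii), let $\mathcal S$ be the unit circle in the first two coordinates of $u$. Choose $F_2$ equal to $F_0$ outside a large ball, and such that, within distance $1/2$ of $\mathcal S$, its flow has angular speed $1$ and contracts the distance to $\mathcal S$ at exponential rate $1$. Choose $F_1$ equal to $F_0$ within distance $1/8$ of $\mathbf e$, and equal to $F_2$ at distance at least $1/4$ from $\mathbf e$. As before, $(u_n)$ is bounded. We now apply \eqref{eq:shadow} to each stage of a late cycle of $s$.

At the end of a plateau $s=0$, the point $u_n$ is within $o(1)$ of $\mathbf e$. It remains so while $s\le1$, since then $F_s=F_0$ near $\mathbf e$. While $1\le s\le2$, it stays within distance $1/3$ of $\mathcal S$, since $F_s=F_2$ wherever the distance to $\mathcal S$ lies in $[1/4,1/2]$. On the following plateau $s=2$, it approaches $\mathcal S$ and makes each half turn in $t$-time $\pi+o(1)$. This gives a transit from $(\mathbf e,0)$ to $(-\mathbf e,0)$ of bounded $\theta$-length.

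Finally, let $U,V$ be the open balls of radii $1/8$ and $1/4$ centered at $(\mathbf e,0)$. The circle $\mathcal S\times\{0\}$ crosses $\partial V$ transversally. Let $w\ne0$ be its entry point minus its exit point. On a late plateau $s=2$, after a bounded number of turns, each turn contains exactly one maximal interval of $A$. Since the noise is negligible, the sum of $\gamma_i(v_i+v_i^g)$ over that interval is within $\norm w/2$ of $w$. If $n$ is the last index of the plateau, the number of these turns is at least $c\theta_n$. By ii) and the choice of the plateaus, the remaining indices contribute $o(\theta_n)$ to $D_n$. Hence $\limsup_n\norm{D_n}/\theta_n>0$.

\end{document}
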